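# CONTINUOUS ORTHOGONAL NONNEGATIVE MATRIX FACTORIZATION: A SHARP SQUARE-ROOT LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurate an orthogonal nonnegative matrix factorization (ONMF) can be when the product of the computed factors must depend continuously on the data. We consider nonnegative $m\times n$ matrices, $m\ge2$, that have Frobenius norm at most one and lie within distance $t$ of an ONMF of inner dimension $r\ge2$. A method may use an inner dimension $s$ with $r\le s<n$. We prove that the smallest worst-case error of a continuous method is $\min\{1,\sqrt{\kappa t}\}$ up to absolute constants, where $\kappa=r^{3/2}/\sqrt{\min\{r,s-r+1\}}$. In particular, no continuous method has a finite approximation ratio, even if it uses inner dimension $n-1$ to compete with inner dimension two. The upper bound is attained by an explicit algorithm based on a convex relaxation of the null space model of ONMF. For $s=r$, the algorithm fixes every factorizable matrix and is Hölder continuous on the unit ball with exponent $1/2$ and constant $O(r^{3/4})$. Neither the exponent nor the order of the constant can be improved. For $s=r$ and $L\ge1$, we also show that the best error of an $L$-Lipschitz method is of order $\min\{1,r^{3/4}\sqrt t+r^{3/2}/L\}$.

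**Key words.** Orthogonal nonnegative matrix factorization, null space, perturbation bound, continuous selection, Hölder retraction.

**MSC codes.** 15A23, 41A65, 65F55, 90C31

## 1. Introduction

For integers $1\le r<n$, let

$$\mathcal M_r=\{BC^\top \mid B\in\mathbb R_+^{m\times r},\ C\in\mathbb R_+^{n\times r},\ C^\top C=I\}.$$

Orthogonal Nonnegative Matrix Factorization (ONMF) approximates a data matrix $A\in\mathbb R^{m\times n}_+$ by solving

$$e_r(A):=\min\ \|A-Y\|_F,\qquad\text{subject to}\quad Y\in\mathcal M_r. \tag{1.1}$$

A nonnegative matrix belongs to $\mathcal M_r$ exactly when its nonzero columns lie on at most $r$ rays. Indeed, no row of $C$ has two positive entries. Conversely, such columns can be split into $r$ nonempty groups, each of the form $bc^\top$ with $b,c\ge0$ and $\|c\|_2=1$. Thus (1.1) is a clustering model [13, 22]. Approximation guarantees were obtained by Asteris, Papailiopoulos and Dimakis [2], and Charikar and Hu [6] gave a polynomial-time algorithm with a constant approximation ratio.

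In [10], Chen, Li and Luo described ONMF through the null space. Their characterization gives

$$e_r(A)=\min\ \|AZ\|_F,\qquad\text{subject to}\quad Z\in\mathbb R^{n\times(n-r)},\ Z^\top Z=I,\ ZZ^\top\le I, \tag{1.2}$$

where the inequality is entrywise. They also proved a perturbation bound [10, Theorem 2.4]. If $A=BC^\top\in\mathcal M_r$ has rank $r$, then solutions $Z$ and $\tilde Z$ of (1.2) for $A$ and $\tilde A$ satisfy

$$\|\tilde Z\tilde Z^\top-ZZ^\top\|_F\le2\sqrt2\,\|C^\top A^\dagger\|_2\,\|\tilde A-A\|_F. \tag{1.3}$$

In (1.3), one of the two matrices must be exactly factorizable, and the constant blows up when two of its rays approach each other. Between two noisy matrices, the minimizer can jump. This raises the question whether some other method is stable for all pairs of inputs, and how much accuracy such a method must give up.

Since the factors are not unique, we ask for stability of the product $BC^\top$ only. We also allow the method a larger inner dimension $s$. Throughout the paper,

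$$m\ge2,\qquad 2\le r\le s<n,\qquad q=\min\{r,\,s-r+1\},\qquad \kappa=\frac{r^{3/2}}{\sqrt q}. \tag{1.4}$$

Thus $\kappa=r^{3/2}$ for $s=r$, and $\kappa=r$ for $s\ge2r-1$. Let

$$\mathbb B=\{A\in\mathbb R_+^{m\times n}\mid\|A\|_F\le1\},\qquad \mathbb B_t=\{A\in\mathbb B\mid e_r(A)\le t\}.$$

The best accuracy of a continuous method at noise level $t$ is

$$\omega(t)=\inf\Big\{\max_{A\in\mathbb B_t}\|A-\Phi(A)\|_F\ \Big|\ \Phi:\mathbb B_t\to\mathcal M_s\text{ is continuous}\Big\}. \tag{1.5}$$

Without the continuity requirement, the value would be at most $t$.

Continuity and Lipschitz continuity are established requirements in nonlinear approximation [11, 12], and continuous near-best approximation is surveyed in [1]. Kainen, Kůrková and Vogt [16] showed that a continuous map into a nontrivial finite union of finite-dimensional subspaces of $L_p$, $1<p<\infty$, cannot be within an additive constant of the best approximation. Results of this type leave room for a finite ratio. In low-rank approximation, for example, soft thresholding at the $(r+1)$st singular value is continuous, and its error is at most $\sqrt{r+1}$ times the optimum. In clustering, Kovalev [17, 18] studied Lipschitz retractions from sets of $n$ points onto sets of $r$ points in the Hausdorff metric. These exist in Euclidean spaces, although [17] gives a subset of the line with Hölder retractions and no Lipschitz one. The Hausdorff metric ignores the weights and labels of the points, and both matter in (1.1). For ONMF, square roots appear in error bounds for the feasible set of $C$ [9], which do not address the dependence on $A$. We know of no earlier bounds for (1.5).

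Under (1.4), this paper makes the following contributions.

- We prove that for every $t>0$,
$$\tfrac1{11}\min\{1,\sqrt{\kappa t}\}\le\omega(t)\le\min\{1,85\sqrt{\kappa t}\}.$$
Hence no continuous method has a finite approximation ratio. Raising the inner dimension from $r$ to $n-1$ improves the error by a factor of order at most $r^{1/4}$.
- We construct one map $\Phi_0:\mathbb B\to\mathcal M_s$ with error at most $85\sqrt{\kappa e_r(A)}$ for all $A\in\mathbb B$. For $s=r$, it satisfies
$$\|\Phi_0(\tilde A)-\Phi_0(A)\|_F\le1800\,r^{3/4}\|\tilde A-A\|_F^{1/2}\qquad\text{for all }A,\tilde A\in\mathbb B.$$
Unlike (1.3), this bound needs no exact factorization and contains no condition number. The exponent and the order $r^{3/4}$ are optimal among maps that fix the factorizable matrices.
- For $s=r$, we determine the best accuracy of an $L$-Lipschitz method up to absolute constants, for all $L\ge1$ and $t\ge0$.

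Section 2 proves the lower bound. Section 3 presents the algorithm with its error and perturbation analysis. Section 4 combines the two sides, and Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, $\preceq$ for the semidefinite order, and $x_+=\max\{x,0\}$. The columns of $A,X,Y$ are $a_i,x_i,y_i$. No attempt is made to optimize absolute constants.

## 2. A lower bound for continuous ONMF

This section starts with a small example that shows where the square root comes from. Lemma 2.1 extends the obstruction to every inner dimension below $n$, and Lemma 2.2 shows that the hard inputs are nearly factorizable. Together they give Theorem 2.3. We put

$$b(\psi)=\big(\cos(\tfrac\pi4+\psi),\ \sin(\tfrac\pi4+\psi)\big)^\top,\qquad|\psi|\le\tfrac\pi4,$$

and fix $0<\alpha\le\pi/4$.

**Example 2.1.** Let $A(\psi)=\frac12[\,b(-\alpha),\ \alpha b(\psi),\ b(\alpha)\,]$ for $|\psi|\le\alpha$. Then $e_2(A(\psi))\le\alpha^2/2$. Suppose that $Y(\psi)\in\mathcal M_2$ is continuous and equals $A(\psi)$ at $\psi=\pm\alpha$. If $y_1,y_3$ are linearly dependent for some $\psi$, the error there is at least $\frac12\sin\alpha$. Otherwise, the interval is covered by two nonempty closed sets, on which $y_2$ is a multiple of $y_1$ and of $y_3$, respectively. At a common point $y_2=0$, and the error is at least $\alpha/2$. In both cases an optimal error of order at most $\alpha^2$ has become an error of order at least $\alpha$.

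A method with spare rays can handle this particular path. We therefore let the input react to the output, by placing its weight on the columns that the method deletes or merges.

Let $N=s+1$. Call a column *interior* if it is a positive multiple of $b(\psi)$ with $|\psi|<\alpha$. Let $\mathcal T_\alpha$ consist of the matrices $A\in\mathbb R_+^{2\times N}$ such that $\|A\|\le1$, all columns lie in the cone generated by $b(\pm\alpha)$, and the squared norms of the interior columns sum to at most $\alpha^2$.

**LEMMA 2.1.** *Let $\Phi:\mathcal T_\alpha\to\mathbb R_+^{2\times N}$ be continuous. Suppose that every value of $\Phi$ has a zero column or two columns on the same ray. Then $\|A-\Phi(A)\|\ge\alpha/2$ for some $A\in\mathcal T_\alpha$.*

*Proof.* The set $\mathcal T_\alpha$ is compact, semialgebraic and star-shaped about $0$. A compact semialgebraic set is homeomorphic to a finite polyhedron [3, Theorem 9.2.1]. By the Lefschetz theorem [15, Theorem 2C.3], every continuous self-map of a contractible finite polyhedron has a fixed point. Hence $\mathcal T_\alpha$ has the fixed point property.

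Fix $\zeta>0$. For $Y$ in the range of $\Phi$, write $y_i=\|y_i\|b(\psi_i)$, with $\psi_i=0$ if $y_i=0$. Define

$$c_{ij}=\|y_i\|\|y_j\|\,(\zeta-|\psi_i-\psi_j|)_+,\qquad z_i=\sum_{j>i}c_{ij}-\sum_{j<i}c_{ji},\qquad w_i=(\zeta-\|y_i\|)_+.$$

These are continuous functions of $Y$. For every $x\in\mathbb R^N$,

$$\sum_ix_iz_i=\sum_{i<j}c_{ij}(x_i-x_j). \tag{2.1}$$

Taking $x_i=-i$ gives

$$\sum_{i<j}c_{ij}\le N\sum_i|z_i|. \tag{2.2}$$

By assumption, some $w_i$ or some $c_{ij}$ with $i<j$ is positive. Hence $\sigma:=\sum_i(|z_i|+w_i)>0$. Set $\mu_i=(|z_i|+w_i)/\sigma$, so that $\sum_i\mu_i=1$.

Choose a continuous function $\ell:[0,\infty)\to[\alpha,1]$ that equals $\alpha$ on $[0,\zeta]$ and $1$ on $[2\zeta,\infty)$. Let $\Psi(Y)$ have the columns

$$\ell(\|y_i\|)\sqrt{\mu_i}\ b\Big(\frac{\alpha z_i}{|z_i|+w_i}\Big),\qquad i=1,\dots,N,$$

interpreted as zero when $\mu_i=0$. The map $\Psi$ is continuous. An interior column has $w_i>0$ and therefore squared norm $\alpha^2\mu_i$. Thus $\Psi(Y)\in\mathcal T_\alpha$, and there are $A,Y$ with $Y=\Phi(A)$ and $A=\Psi(Y)$.

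Let $\bar\psi_i$ be the point of $[-\alpha,\alpha]$ nearest to $\psi_i$. We claim that

$$\sqrt{\mu_i}\,\|a_i-y_i\|\ge\frac12\Big(\alpha\mu_i-\frac{\bar\psi_iz_i}{\sigma}\Big)-2\zeta. \tag{2.3}$$

This is clear if $\mu_i=0$, so assume $\mu_i>0$.

Case 1: $\|y_i\|<2\zeta$. The left side of (2.3) is at least $\alpha\mu_i-2\zeta$, while $|\bar\psi_iz_i|/\sigma\le\alpha\mu_i$.

Case 2: $\|y_i\|\ge2\zeta$. With $\xi=\operatorname{sign}z_i$, we have $a_i=\sqrt{\mu_i}\,b(\xi\alpha)$ and $z_i/\sigma=\xi\mu_i$. Since $|\xi\alpha-\psi_i|\le\pi/2$,

$$\|a_i-y_i\|\ge\sqrt{\mu_i}\,\sin|\xi\alpha-\psi_i|\ge\tfrac12\sqrt{\mu_i}\,|\xi\alpha-\bar\psi_i|=\tfrac12\sqrt{\mu_i}\,(\alpha-\xi\bar\psi_i).$$

This proves (2.3). Next, $c_{ij}>0$ implies $|\bar\psi_i-\bar\psi_j|<\zeta$. So (2.1) and (2.2) give $|\sum_i\bar\psi_iz_i|\le\zeta N\sigma$. Summing (2.3) and using the Cauchy–Schwarz inequality, we obtain

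$$\|A-\Phi(A)\|\ge\sum_i\sqrt{\mu_i}\,\|a_i-y_i\|\ge\frac\alpha2-3N\zeta.$$

The error attains its maximum on $\mathcal T_\alpha$, and $\zeta>0$ is arbitrary. The lemma follows. ∎

**LEMMA 2.2.** *Every $A\in\mathcal T_\alpha$ satisfies $e_r(A)\le30\alpha^2/\kappa$.*

*Proof.* We may assume that $A$ has an interior column, since otherwise $e_r(A)=0$. Let $k=N-r=s-r+1$.

Case 1: $k>s/6$. Then $q>r/6$ and $\kappa<\sqrt6\,r$. Take $r$ equally spaced rays from $b(-\alpha)$ to $b(\alpha)$, and project each column onto the nearest one. Only interior columns move, through an angle of at most $\alpha/(r-1)\le2\alpha/r$. Hence $e_r(A)\le2\alpha^2/r\le5\alpha^2/\kappa$.

Case 2: $k\le s/6$. Then $k<r$, so $q=k$. Assign the angle $-\alpha$ to zero columns, sort the columns by angle, and form $P=\lfloor N/2\rfloor\ge s/2$ disjoint pairs of consecutive columns. Let $g_j$ be the angle within pair $j$, and let $\beta_j^2$ be the sum of the squared norms of its interior columns. A pair without an interior column lies on one ray, because an interior column separates the two boundary rays in the ordering. Thus pair $j$ can be put on one ray by a change of norm at most $\beta_jg_j$.

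We have $\sum_jg_j\le2\alpha$ and $\sum_j\beta_j^2\le\alpha^2$. Hence at least $P/3\ge k$ pairs satisfy both $g_j\le6\alpha/P$ and $\beta_j^2\le3\alpha^2/P$. Merging $k$ of these pairs leaves at most $r$ rays, so

$$e_r(A)^2\le\frac{108k\alpha^4}{P^3}\le\frac{864\,q\,\alpha^4}{r^3}\le\frac{900\,\alpha^4}{\kappa^2}.\qquad∎$$

**THEOREM 2.3.** *Assume (1.4) and let $t>0$. For every continuous map $\Phi:\mathbb B_t\to\mathcal M_s$, there is $A\in\mathbb B_t$ such that*

$$\|A-\Phi(A)\|\ge\tfrac1{11}\min\{1,\sqrt{\kappa t}\}.$$

*In particular, no continuous map $\Phi:\mathbb B\to\mathcal M_s$ satisfies $\|A-\Phi(A)\|\le c\,e_r(A)^\beta$ on $\mathbb B$ with $c<\infty$ and $\beta>1/2$.*

*Proof.* Take $\alpha=\min\{\pi/4,\sqrt{\kappa t/30}\}$. By Lemma 2.2, padding with zeros embeds $\mathcal T_\alpha$ in $\mathbb B_t$. The nonzero columns of the leading $2\times N$ block of $\Phi(A)$ lie on at most $N-1$ rays. Lemma 2.1, applied to this block, gives an error of at least $\alpha/2=\min\{\pi/8,\sqrt{\kappa t/120}\}$. The last assertion follows by letting $t\to0$. ∎

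## 3. A margin averaging algorithm

Example 2.1 exhibits two continuous ways to change a clustering: a column can shrink to zero, or two rays can merge. The algorithm balances the two. It shrinks the columns whose directions lie in light regions, and it merges directions that cannot be separated by a wide, nearly empty margin.

To measure the noise level, we relax the matrix $K=I-ZZ^\top$ of (1.2) in the manner of Peng and Wei [21]:

$$\hat e_r(A)^2=\min\ \operatorname{tr}\big(A(I-K)A^\top\big),\qquad\text{subject to}\quad K\ge0,\ \ 0\preceq K\preceq I,\ \ \operatorname{tr}K=r. \tag{3.1}$$

Then $\hat e_r(A)\le e_r(A)\le\|A\|$. Moreover, $\hat e_r$ is 1-Lipschitz, being a minimum of the 1-Lipschitz functions $\|A(I-K)^{1/2}\|$.

Call $(A,\varepsilon)$ *admissible* if $A\in\mathbb B$, $0<\varepsilon\le1$ and $\hat e_r(A)\le\varepsilon$. For such a pair, set

$$\rho=\sqrt{\kappa\varepsilon},\qquad\theta=\frac{\rho}{8r},\qquad\gamma=\frac{2\varepsilon}{\sqrt q}. \tag{3.2}$$

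Since $r\le\kappa\le r^2$, we have

$$\theta\le\frac18,\qquad\frac\varepsilon\theta\le8\rho,\qquad\frac{\sqrt r\,\gamma}{\theta}=16\rho. \tag{3.3}$$

Let $\mathbb S$ be the set of unit vectors in $\mathbb R^m_+$. Following [6, 22], write $a_i=\nu_iu_i$ with $\nu_i=\|a_i\|$ and $u_i\in\mathbb S$, and give $u_i$ the weight $\nu_i^2$. The choice of $u_i$ for a zero column does not affect the output. For a 1-Lipschitz function $f:\mathbb S\to\mathbb R$ and $w\ge0$, define the margin loss

$$\Gamma(f,w)=\Big(\sum_i\nu_i^2\,\big(w-|f(u_i)|\big)_+^2\Big)^{1/2}.$$

We say that $f$ *separates* $u$ and $v$ if $f(u)f(v)\le0$. The widest margin between $u,v\in\mathbb S$ is

$$h(u,v)=\sup\{w\in[0,1]\mid\Gamma(f,w)\le\gamma\text{ for some 1-Lipschitz }f\text{ separating }u,v\}. \tag{3.4}$$

Put $p(u)=h(u,u)$ and $f_u=\|\cdot-u\|$. Every 1-Lipschitz $f$ with $f(u)=0$ satisfies $|f|\le f_u$, so

$$p(u)=\max\{w\in[0,1]\mid\Gamma(f_u,w)\le\gamma\}. \tag{3.5}$$

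Finally, let $X\in\mathbb R_+^{m\times n}$, and let $\pi$ be a partition of an index set containing all $i$ with $x_i\ne0$. For each block $S$ on which $X$ is nonzero, let $c_S\in\mathbb R_+^n$ be the unit vector supported in $S$ with entries proportional to $\|x_i\|$. Define

$$P_\pi(X)=\sum_Sc_Sc_S^\top,\qquad E_\pi(X)=XP_\pi(X).$$

The matrix $P_\pi(X)$ is a nonnegative orthogonal projection. For $i\in S$, column $i$ of $E_\pi(X)$ is $\|x_i\|$ times the mean of the directions $x_j/\|x_j\|$, $j\in S$, with weights $\|x_j\|^2$.

---

**Algorithm 3.1** Margin averaging for ONMF

**Input:** An admissible pair $(A,\varepsilon)$ and inner dimensions $r\le s$.

1. Compute $\theta,\gamma$ by (3.2) and the numbers $h(u_i,u_j)$ by (3.4).
2. Set $d_i=\min\{1,(2-p(u_i)/\theta)_+\}$, $X=A\operatorname{diag}(d_1,\dots,d_n)$ and $J=\{i\mid x_i\ne0\}$.
3. For $\tau\ge2$, let $\pi_\tau$ be the partition of $J$ in which $i,j$ share a block if and only if $h(u_i,u_j)\le\tau\theta$.

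**Output:** $F(A,\varepsilon)=\displaystyle\int_6^7E_{\pi_\tau}(X)\,d\tau$.

---

Lemma 3.3(i) shows that step 3 defines partitions. They become coarser as $\tau$ grows, so the integral is a sum of at most $n$ terms.

Several ingredients have precedents. Removing points of low density before linking is the idea of robust single linkage [7], and $p$ is a variant of the distance to a measure [8]. Margins of Lipschitz functions are used for classification in [20]. The stability of hierarchical clustering is studied through ultrametrics in [5].

### 3.1. Error analysis

We first show that a small value of (3.1) is inherited by Lipschitz functions of the directions. For $a\ge a'\ge0$ and $u,v\in\mathbb S$,

$$\|au-a'v\|^2=(a-a')^2+aa'\|u-v\|^2. \tag{3.6}$$

Let $\varphi:\mathbb S\to\mathbb R^k$ be $\ell$-Lipschitz with $\|\varphi\|\le1$. Then $\|a\varphi(u)-a'\varphi(v)\|\le(a-a')+\ell a'\|u-v\|$. By the Cauchy–Schwarz inequality and (3.6),

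$$\|a\varphi(u)-a'\varphi(v)\|^2\le(1+\ell^2)\,\|au-a'v\|^2. \tag{3.7}$$

By symmetry, (3.6) and (3.7) hold for all $a,a'\ge0$.

**LEMMA 3.1.** *Let $K$ solve (3.1), and let $\hat e_r(A)\le\varepsilon$. Then*

$$\sum_{i,j}K_{ij}\nu_i\nu_j\|u_i-u_j\|^2\le2\varepsilon^2. \tag{3.8}$$

*If $\varphi$ is as in (3.7) and $W$ has the columns $\nu_i\varphi(u_i)$, then*

$$\operatorname{tr}\big(W(I-K)W^\top\big)\le(1+\ell^2)\varepsilon^2. \tag{3.9}$$

*Proof.* The Perron–Frobenius theorem, applied to each irreducible diagonal block of $K$, gives a positive vector $\xi$ with $K\xi\le\xi$. Expanding the squares shows that every matrix $Y$ with $n$ columns satisfies

$$\operatorname{tr}\big(Y(I-K)Y^\top\big)=\sum_i\frac{(\xi-K\xi)_i}{\xi_i}\|y_i\|^2+\frac12\sum_{i,j}K_{ij}\xi_i\xi_j\Big\|\frac{y_i}{\xi_i}-\frac{y_j}{\xi_j}\Big\|^2.$$

This is the usual decomposition of a symmetric M-matrix (cf. [4]), and all its coefficients are nonnegative. Taking $Y=A$ and using (3.6) gives (3.8). Comparing $Y=W$ with $Y=A$ term by term through (3.7) gives (3.9). ∎

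The next lemma uses disjointly supported test functions, as is customary in multiway spectral partitioning [19].

**LEMMA 3.2.** *Let $\hat e_r(A)\le\varepsilon$ and $k>r$. Let $\varphi_1,\dots,\varphi_k:\mathbb S\to[0,1]$ be 1-Lipschitz, with $\varphi_j\varphi_l=0$ for $j\ne l$. Then*

$$\min_j\sum_i\nu_i^2\varphi_j(u_i)^2\le\frac{3\varepsilon^2}{k-r}.$$

*In particular, $\hat e_r(A)=0$ implies $A\in\mathcal M_r$.*

*Proof.* The map $\varphi=(\varphi_1,\dots,\varphi_k)$ is $\sqrt2$-Lipschitz and has norm at most one. The rows of the matrix $W$ in Lemma 3.1 are orthogonal. Let $\beta$ be their smallest squared norm, and assume $\beta>0$. If $v_1,\dots,v_k$ are the normalized rows, then

$$3\varepsilon^2\ge\beta\sum_jv_j^\top(I-K)v_j\ge\beta(k-\operatorname{tr}K)=\beta(k-r).$$

For the last assertion, suppose that the nonzero columns of $A$ have $r+1$ distinct directions. For small $w>0$, the functions $(w-f_u)_+$ centered at these directions contradict the bound with $\varepsilon=0$. ∎

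**LEMMA 3.3.** *For an admissible pair $(A,\varepsilon)$, the following statements hold.*

(i) *The function $h$ is symmetric and $p$ is 1-Lipschitz. For $u,v,x\in\mathbb S$,*
$$h(u,v)\le\max\{h(u,x),h(x,v)\},\qquad h(u,v)\le p(u)+\|u-v\|.$$

(ii) *If $h(u,v)<8\theta$, then $\|u-v\|\le4\rho$.*

(iii) *The partition $\pi_6$ has at most $s$ blocks.*

(iv) $\sum_{i:\,p(u_i)\ge\theta}\nu_i^2\le(81\rho)^2$.

*Proof.* (i) Symmetry is clear. A function that separates $u,v$ also separates $u,x$ or $x,v$, which gives the first inequality. If $f$ separates $u,v$, then $|f(u)|\le\eta:=\|u-v\|$. The function $f-f(u)$ vanishes at $u$, and

$$\Gamma(f-f(u),w-\eta)\le\Gamma(f,w)\qquad\text{for }w\ge\eta.$$

This gives the second inequality. A function vanishing at $v$ separates $u,v$, so $p(v)\le h(u,v)\le p(u)+\eta$.

(ii) Let $w=8\theta\le1$, and suppose that $\|u-v\|>4\rho=4rw$. Each function $f_u-2jw$, $j=1,\dots,2r$, separates $u,v$. The functions $(w-|f_u-2jw|)_+$ satisfy the assumptions of Lemma 3.2. Hence $\Gamma(f_u-2jw,w)^2\le3\varepsilon^2/r\le\gamma^2$ for some $j$, and $h(u,v)\ge8\theta$.

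(iii) For $i\in J$ we have $p(u_i)<2\theta$, so $\Gamma(f_{u_i},2\theta)>\gamma$ by (3.5). Choose a maximal family of directions $u_j$, $j\in J$, with mutual distances at least $4\theta$. The corresponding functions $(2\theta-f_{u_j})_+$ have pairwise zero products. Since $\gamma^2>3\varepsilon^2/q$, Lemma 3.2 shows that the family has at most $r+q-1\le s$ members. Each $u_i$, $i\in J$, is within $4\theta$ of a member $u_j$, and then $h(u_j,u_i)\le6\theta$ by (i).

(iv) Let $\varphi=\min\{1,(2p/\theta-1)_+\}$ and $z_i=\nu_i\varphi(u_i)$. It suffices to bound $\|z\|^2=z^\top(I-K)z+z^\top Kz$, where $K$ solves (3.1). By (3.9), the first term is at most $5\varepsilon^2/\theta^2$.

Call $i,j$ *near* if $\|u_i-u_j\|\le\theta/4$. By (3.8), the pairs that are not near contribute at most $32\varepsilon^2/\theta^2$ to $z^\top Kz$. If $z_i>0$, then $p(u_i)>\theta/2$, and (3.5) gives

$$\sum_{j\text{ near }i}\nu_j^2\le\frac{16}{\theta^2}\,\Gamma(f_{u_i},\theta/2)^2\le\frac{16\gamma^2}{\theta^2}.$$

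Since $K\succeq0$, we have $2K_{ij}z_iz_j\le K_{ii}z_j^2+K_{jj}z_i^2$. Summing over the near pairs with $z_iz_j>0$ bounds their contribution by

$$\sum_{i:\,z_i>0}K_{ii}\sum_{j\text{ near }i}\nu_j^2\le\frac{16r\gamma^2}{\theta^2}.$$

By (3.3), $\|z\|^2\le(37\cdot64+16\cdot256)\rho^2\le(81\rho)^2$. ∎

**THEOREM 3.4.** *For every admissible pair, $F(A,\varepsilon)\in\mathcal M_s$ and $\|A-F(A,\varepsilon)\|\le85\sqrt{\kappa\varepsilon}$.*

*Proof.* Indices in one block of $\pi_6$ stay in one block of $\pi_\tau$ for all $\tau\ge6$. The corresponding columns of $F(A,\varepsilon)$ therefore equal $\|x_i\|$ times a common nonnegative vector. The columns outside $J$ vanish. By Lemma 3.3(iii), $F(A,\varepsilon)\in\mathcal M_s$.

Lemma 3.3(iv) gives $\|A-X\|\le81\rho$. For $2\le\tau<8$, Lemma 3.3(ii) shows that each direction is within $4\rho$ of the mean of its block. Hence

$$\|X-E_{\pi_\tau}(X)\|\le4\rho\|X\|\le4\rho,\qquad2\le\tau<8. \tag{3.10}$$

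Integrating over $[6,7]$ and adding the two bounds completes the proof. ∎

### 3.2. Perturbation analysis

We first treat a fixed partition, and then account for the change of the partitions.

**LEMMA 3.5.** *If $\pi$ partitions an index set outside which $X,X'\in\mathbb R^{m\times n}_+$ both vanish, then $\|E_\pi(X)-E_\pi(X')\|\le2\|X-X'\|$.*

*Proof.* It suffices to consider one block. The claim is clear if $X=0$ or $X'=0$. Otherwise, let $\xi,\xi'$ be the vectors of column norms, and let $P,P'$ be the projections onto their spans. Then $\|\xi'\|=\|X'\|$ and $\|\xi-\xi'\|\le\|X-X'\|$. Also $\|P-P'\|_2=\sin\angle(\xi,\xi')\le\|\xi-\xi'\|/\|\xi'\|$. Therefore

$$\|XP-X'P'\|\le\|X-X'\|+\|X'\|\,\|P-P'\|_2\le2\|X-X'\|.\qquad∎$$

**THEOREM 3.6.** *Let $(A,\varepsilon)$ be admissible. There is $\delta_0>0$ such that every admissible pair $(A',\varepsilon')$ with $\delta:=\max\{\|A-A'\|,|\varepsilon-\varepsilon'|\}\le\delta_0$ satisfies*

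$$\|F(A,\varepsilon)-F(A',\varepsilon')\|\le1800\sqrt{q\kappa/\varepsilon}\ \delta.$$

*Proof.* Primes denote the objects built from $(A',\varepsilon')$. Put $\lambda=\sqrt q\,\delta/\varepsilon=2\delta/\gamma$, so that the required bound is $1800\lambda\rho$. We take $\delta_0$ so small that $\lambda\le1/25$, and decrease it finitely many times below.

*Step 1: the margins.* For $w\le1$, inequality (3.7) with $\varphi=(w-|f|)_+$ gives

$$|\Gamma(f,w)-\Gamma'(f,w)|\le\sqrt2\,\delta\le\lambda\gamma.$$

We also have $|\gamma-\gamma'|\le\lambda\gamma$. Moreover, $\Gamma(f,cw)\le c\,\Gamma(f,w)$ for $0\le c\le1$, and likewise for $\Gamma'$. Thus $\Gamma(f,w)\le\gamma$ implies $\Gamma'(f,(1-2\lambda)w)\le\gamma'$, and $\Gamma'(f,w)\le\gamma'$ implies $\Gamma(f,w/(1+2\lambda))\le\gamma$. It follows that $(1-2\lambda)h\le h'\le(1+2\lambda)h$.

Put $H=h/\theta$ and $H'=h'/\theta'$. Since $(\theta'/\theta)^2=\varepsilon'/\varepsilon\in[1-\lambda,1+\lambda]$, we obtain

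$$|H'-H|\le3\lambda H\qquad\text{on }\mathbb S\times\mathbb S. \tag{3.11}$$

*Step 2: the shrunken matrices.* Consider an index with $a_i\ne0$, and let $\eta_i=\|u_i-u_i'\|$. From $\nu_i(u_i-u_i')=a_i-a_i'+(\nu_i'-\nu_i)u_i'$, we get

$$\nu_i\eta_i\le2\|a_i-a_i'\|. \tag{3.12}$$

With $\chi(x)=\min\{1,(2-x)_+\}$, we have $d_i=\chi(H(u_i,u_i))$ and $d_i'=\chi(H'(u_i',u_i'))$. Let $d_i''=\chi(H'(u_i,u_i))$. Since $p'$ is 1-Lipschitz, $|d_i'-d_i''|\le\eta_i/\theta'$.

If $H(u_i,u_i)\ge3$, then $d_i=d_i''=0$ by (3.11). If $H(u_i,u_i)<1$, then $d_i=d_i''=1$ for small $\delta_0$. In the remaining case, $|d_i-d_i''|\le9\lambda$ and $p(u_i)\ge\theta$. Lemma 3.3(iv) and (3.12) now give

$$\|X-X'\|\le\delta+\frac{2\delta}{\theta'}+9\lambda\cdot81\rho\le753\lambda\rho. \tag{3.13}$$

Here we used $\delta+2\delta/\theta'\le3\delta/\theta\le3\lambda\varepsilon/\theta\le24\lambda\rho$.

*Step 3: the partitions.* By (3.12) and (3.13), we may assume that $J\subseteq J'$ and that $\eta_i\le\theta'$ for $i\in J$. Lemma 3.3(i) then gives $H'(u_i',u_i)\le3$ for $i\in J$. By the same lemma, for $i,j\in J$ and $\tau\in[6,7]$,

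$$H'(u_i',u_j')\le\tau\quad\Longleftrightarrow\quad H'(u_i,u_j)\le\tau.$$

Let $\Delta=24\lambda<1$. By (3.11), $H\le\tau-\Delta$ implies $H'\le\tau$. Also, $H'\le\tau$ implies $H\le8$ and hence $H\le\tau+\Delta$. Thus the restriction of $\pi'_\tau$ to $J$ is coarser than $\pi_{\tau-\Delta}$ and finer than $\pi_{\tau+\Delta}$.

Put $P_\tau=P_{\pi_\tau}(X)$ and $\tilde P_\tau=P_{\pi'_\tau}(X)$, both formed with the matrix $X$. A coarser partition gives a projection with a smaller range, so

$$P_{\tau+\Delta}\preceq P_\tau\preceq P_{\tau-\Delta},\qquad P_{\tau+\Delta}\preceq\tilde P_\tau\preceq P_{\tau-\Delta}. \tag{3.14}$$

*Step 4: averaging.* The matrix $R_\tau=P_{\tau-\Delta}-P_{\tau+\Delta}$ is an orthogonal projection, and $R_\tau R_{\tau'}=0$ when $|\tau-\tau'|\ge2\Delta$. By (3.14),

$$P_\tau-\tilde P_\tau=R_\tau(P_\tau-\tilde P_\tau)R_\tau,\qquad\|P_\tau-\tilde P_\tau\|_2\le1.$$

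Let $G_\tau=X(P_\tau-\tilde P_\tau)$ and $V(\tau)=\|X-XP_\tau\|^2$. Then $\langle G_\tau,G_{\tau'}\rangle=0$ for $|\tau-\tau'|\ge2\Delta$, and

$$\|G_\tau\|^2\le\|XR_\tau\|^2=V(\tau+\Delta)-V(\tau-\Delta).$$

Since $0\le V\le16\rho^2$ on $[2,8)$ by (3.10), we obtain

$$\Big\|\int_6^7G_\tau\,d\tau\Big\|^2\le4\Delta\int_6^7\|G_\tau\|^2d\tau\le4\Delta\int_{7-\Delta}^{7+\Delta}V(\tau)\,d\tau\le128\Delta^2\rho^2\le(272\lambda\rho)^2.$$

Finally,

$$F(A,\varepsilon)-F(A',\varepsilon')=\int_6^7G_\tau\,d\tau+\int_6^7\big(E_{\pi'_\tau}(X)-E_{\pi'_\tau}(X')\big)\,d\tau.$$

By Lemma 3.5 and (3.13), the norm of this difference is at most $(272+2\cdot753)\lambda\rho\le1800\lambda\rho$. ∎

### 3.3. Computing the margins and the factors

Algorithm 3.1 does not require a solution of (1.1). Problem (3.1) is a semidefinite program, and $p(u_i)$ is given by the scalar condition (3.5). For $i\ne j$, the margin $h(u_i,u_j)$ can be found by bisection on $w$, as follows.

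(a) For $S\subseteq\{1,\dots,n\}$, let $g(S)$ be the minimum of $\sum_l\nu_l^2(w-|z_l|)_+^2$ subject to $|z_k-z_l|\le\|u_k-u_l\|$ for all $k,l$, with $z_l\ge0$ on $S$ and $z_l\le0$ off $S$. Since the signs are fixed, this is a convex quadratic program.

(b) Every feasible $z$ extends to the 1-Lipschitz function $\min_l(z_l+f_{u_l})$. Hence the smallest value of $\Gamma(f,w)^2$ over functions separating $u_i,u_j$ is $\min\{g(S)\mid j\in S,\ i\notin S\}$.

(c) If $z,z'$ are feasible for $S,T$, their entrywise maximum and minimum are feasible for $S\cup T$ and $S\cap T$, with the same total cost. So $g$ is submodular, and the minimum in (b) is a submodular minimization problem [14].

Given $Y=F(A,\varepsilon)$, the blocks of $\pi_6$ identify columns on a common ray. Splitting the columns into $s$ groups as described after (1.1) gives $C$, and then $B=YC$. We have not implemented this procedure or analyzed its rounding errors.

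## 4. Optimal accuracy and stability

We now choose $\varepsilon$ from the data. For $0\le\varepsilon_0\le1$ and $A\in\mathbb B$, let

$$\varepsilon(A)=\max\{\hat e_r(A),\varepsilon_0\},\qquad\Phi_{\varepsilon_0}(A)=\begin{cases}F(A,\varepsilon(A))&\text{if }\varepsilon(A)>0,\\ A&\text{if }\varepsilon(A)=0.\end{cases}$$

**THEOREM 4.1.** *Assume (1.4). The map $\Phi_{\varepsilon_0}$ takes values in $\mathcal M_s$, and the following statements hold for all $A,A'\in\mathbb B$.*

(i) $\|A-\Phi_{\varepsilon_0}(A)\|\le85\sqrt{\kappa\max\{\hat e_r(A),\varepsilon_0\}}$.

(ii) *If $\varepsilon_0>0$, then* $\|\Phi_{\varepsilon_0}(A)-\Phi_{\varepsilon_0}(A')\|\le1800\sqrt{q\kappa/\varepsilon_0}\,\|A-A'\|$.

(iii) $\|\Phi_0(A)-\Phi_0(A')\|\le1800\sqrt{q\kappa\,\|A-A'\|}$.

*Proof.* Membership in $\mathcal M_s$ and statement (i) follow from Theorem 3.4 and the last assertion of Lemma 3.2.

Let $\delta=\|A-A'\|>0$, and suppose that $\varepsilon(\cdot)\ge\bar\varepsilon>0$ on the segment from $A$ to $A'$. Since $\varepsilon(\cdot)$ is 1-Lipschitz, Theorem 3.6 bounds the pointwise Lipschitz constant of $\Phi_{\varepsilon_0}$ by $1800\sqrt{q\kappa/\bar\varepsilon}$ at every point of the segment. Hence

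$$\|\Phi_{\varepsilon_0}(A)-\Phi_{\varepsilon_0}(A')\|\le1800\sqrt{q\kappa/\bar\varepsilon}\ \delta. \tag{4.1}$$

Taking $\bar\varepsilon=\varepsilon_0$ proves (ii).

If $\hat e_r(A)\ge2\delta$, then (iii) follows from (4.1) with $\bar\varepsilon=\delta$. Otherwise $\hat e_r(A)<2\delta$ and $\hat e_r(A')<3\delta$. Since $\delta\le2\le\kappa$, statement (i) gives

$$\|\Phi_0(A)-\Phi_0(A')\|\le\delta+85(\sqrt2+\sqrt3)\sqrt{\kappa\delta}\le270\sqrt{\kappa\delta}.\qquad∎$$

**THEOREM 4.2.** *Assume (1.4).*

(i) *For every $t>0$,*
$$\tfrac1{11}\min\{1,\sqrt{\kappa t}\}\le\omega(t)\le\min\{1,85\sqrt{\kappa t}\}.$$

(ii) *Among maps $\Phi:\mathbb B\to\mathcal M_r$ that fix every point of $\mathbb B\cap\mathcal M_r$, none is Hölder continuous with an exponent above $1/2$. The best Hölder constant for the exponent $1/2$ lies between $r^{3/4}/11$ and $1800\,r^{3/4}$.*

(iii) *For $L\ge1$ and $t\ge0$, let $\omega(t,L)$ be the infimum of $\max_{A\in\mathbb B_t}\|A-\Phi(A)\|$ over all $L$-Lipschitz maps $\Phi:\mathbb B\to\mathcal M_r$. There are absolute constants $c_1,c_2>0$ such that*

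$$c_1\min\Big\{1,\ r^{3/4}\sqrt t+\frac{r^{3/2}}L\Big\}\le\omega(t,L)\le c_2\min\Big\{1,\ r^{3/4}\sqrt t+\frac{r^{3/2}}L\Big\}.$$

*Proof.* (i) The lower bound is Theorem 2.3. For the upper bound, use $\Phi_0$ or the zero map.

In the rest of the proof $s=r$, so $q=1$ and $\kappa=r^{3/2}$. A solution of (1.1) has the form $A^*=ACC^\top$, so it belongs to $\mathbb B_0$ when $A\in\mathbb B$. For any map $\Phi$,

$$\|A-\Phi(A)\|\le e_r(A)+\|A^*-\Phi(A^*)\|+\|\Phi(A^*)-\Phi(A)\|. \tag{4.2}$$

(ii) The map $\Phi_0$ gives the upper bound. Suppose that $\Phi$ fixes $\mathbb B_0$ and has Hölder exponent $\beta$ and constant $c$. By (4.2) and Theorem 2.3,

$$t+ct^\beta\ge\tfrac1{11}\sqrt{\kappa t}\qquad\text{for }0<t\le1/\kappa.$$

Letting $t\to0$ shows that $\beta\le1/2$, and that $c\ge\sqrt\kappa/11$ when $\beta=1/2$.

(iii) Let $\varepsilon_0=1800^2\kappa/L^2$. If $\varepsilon_0\le1$, then $\Phi_{\varepsilon_0}$ is $L$-Lipschitz, and its error on $\mathbb B_t$ is at most $85(\sqrt{\kappa t}+1800\kappa/L)$. The zero map always has error at most one. This also covers the case $\varepsilon_0>1$, in which $\kappa/L>1/1800$. The upper bound follows.

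Conversely, let $\Phi$ be $L$-Lipschitz, and let $\eta$ be its largest error on $\mathbb B_0$. Put $x=\min\{1,\kappa/(44L)\}$, and apply Theorem 2.3 at the noise level $x^2/\kappa$. By (4.2),

$$\frac x{11}\le\eta+\frac{2Lx^2}\kappa\le\eta+\frac x{22}.$$

Hence $\eta\ge\min\{1,\kappa/L\}/968$. The largest error on $\mathbb B_t$ is at least $\eta$, and it is at least $\min\{1,\sqrt{\kappa t}\}/11$ by Theorem 2.3. These two estimates give the lower bound. ∎

*Remark 4.3.* The unit ball is only a normalization. The map $A\mapsto\|A\|\Phi_0(A/\|A\|)$, extended by zero at $A=0$, is continuous on $\mathbb R_+^{m\times n}$ and has error at most $85\sqrt{\kappa\|A\|\,e_r(A)}$.

*Remark 4.4.* The assumption $r\ge2$ cannot be dropped. For the partition $\pi$ with one block, $E_\pi$ is a 2-Lipschitz retraction onto $\mathcal M_1$ by Lemma 3.5. By (4.2), its error is at most $3e_1(A)$.

## 5. Conclusions

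For $m\ge2$ and $2\le r\le s<n$, continuity raises the worst-case error of ONMF on $\mathbb B_t$ from at most $t$ to the order $\min\{1,\sqrt{\kappa t}\}$, with constants independent of the matrix size. The lower bound rests on a fixed point argument, and the upper bound on averaging nested nonnegative projections. For $s=r$, the construction also has the optimal Hölder exponent, the optimal order of the Hölder constant, and the optimal trade-off between accuracy and Lipschitz constant. For $s>r$, the accuracy bound is still sharp, but the stability constants in Theorem 4.1 contain a factor $\sqrt q$ that we have not shown to be necessary.
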